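# Dimension and Observational Equivalence of Hierarchical Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* A hierarchical latent attribute model (HLAM) explains binary responses through latent skills, a $Q$-matrix and a graph of prerequisites. To learn these ingredients from data, one must know how large each candidate model is and when two candidates fit the same distribution. This paper studies both questions for DINA-based HLAMs, without assuming completeness or a known number of attributes. We first give an exact formula for the dimension of the model, valid for every $Q$-matrix and every hierarchy. It also gives the dimension of the basic local independence model on every knowledge space. Next, when each attribute is required, directly or indirectly, by at least four items, we characterize the designs that generically admit no other explanation of at most the same dimension. Such designs can have more attributes than items. Finally, we determine which false prerequisite relations can be fitted to the data. For four or more attributes, one item per attribute suffices to learn the hierarchy, apart from two explicit exceptions.

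## 1. Introduction

Cognitive diagnosis describes examinees by the skills they have mastered. In the DINA model (Junker and Sijtsma, 2001), a binary matrix $Q$ lists the skills that each item needs, and item-specific slipping and guessing add noise. Skills are often acquired in a constrained order, which an HLAM records in a directed acyclic graph (Leighton et al., 2004; Templin and Bradshaw, 2014). In exploratory work the graph, the matrix and the number $K$ of attributes are all unknown.

Without a hierarchy and with $K$ given, Gu and Xu (2021) characterized strict joint identifiability of $Q$ and the parameters, and Gu (2023) relaxed the conditions for generic identifiability of the parameters. Gu and Xu (2019), the starting point of this paper, introduced the hierarchy into this theory. They gave sufficient conditions for an unknown $Q$ and studied necessity for a known one. All these results require *completeness*, which gives each attribute an item of its own. Many real tests are incomplete. For such tests, Gu and Xu (2020) gave sufficient conditions when $Q$ is known. Lin and Xu (2026) characterized identifiability of $Q$ in the noiseless model with $K$ given, and obtained sufficient conditions in the noisy one. Ma et al. (2023) estimate $K$ and the hierarchy under conditions that call for several blocks of items, each separating the latent classes.

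The same problem arises in knowledge space theory, where the DINA model and its dual are cases of the basic local independence model, or BLIM (Heller et al., 2015). Particular causes of nonidentifiability are known there (Spoto et al., 2012; Heller, 2017), and individual structures are checked by computing a Jacobian (Stefanutti et al., 2012). To our knowledge, no combinatorial formula for its rank has been published.

A complete design without a hierarchy has ideal response patterns that form a Boolean lattice. With hierarchies and incomplete designs, every finite lattice occurs. We prove three results in this setting.

1. The dimension of every DINA-based HLAM is given by a count of missing ideal response patterns, with one exceptional configuration on four items (Theorem 1).
2. Under a four-item condition, the same count decides whether any other HLAM of no larger dimension fits a generic distribution, whatever its $K$, $Q$ and hierarchy (Theorem 2).
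3. Prerequisite relations can be learned even when the parameters cannot, and we list the exceptions (Theorem 3).

The proofs use a polynomial form of the $T$-matrix transformation of Xu (2017). Comparing the tangent spaces of two decompositions is a standard idea for tensors (Chiantini and Ottaviani, 2012), and the use of "stresses" is borrowed from rigidity theory (Connelly, 2005). The new work is to show that closure under unions confines all exceptional behavior to at most four items at a time.

Section 2 sets up the model, Sections 3–5 state the results, and Section 6 discusses their limits. The Supplement contains all proofs.

## 2. Model Setup and Examples

Write $[J]=\{1,\dots,J\}$. For sets we write $X+c=X\cup\{c\}$, $X-c=X\setminus\{c\}$ and $[Z,Y]=\{X:Z\subseteq X\subseteq Y\}$. Small sets are abbreviated, as in $13=\{1,3\}$.

Let $Q$ be a $J\times K$ binary matrix with no zero row or column. Let $\mathcal E$ be a hierarchy, with $k\to\ell$ meaning that $k$ is a direct or indirect prerequisite for $\ell$. Every attribute pattern that respects $\mathcal E$ has positive probability. Let $F_k$ be the set of items that require $k$ or some $\ell$ with $k\to\ell$. This is the $k$th column of the densified $Q$-matrix of Gu and Xu (2019).

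In the absence of noise, a subject with pattern $\alpha$ fails exactly the items in $\bigcup_{k:\alpha_k=0}F_k$. The possible failure sets form the **structure**

$$\mathcal F=\Big\{\bigcup_{k\in U}F_k:\ U\subseteq[K]\Big\}.$$

It contains $\varnothing$ and $[J]$ and is closed under unions, and every such family arises from some design. We call its members **states** and all other subsets of $[J]$ **holes**. The response vector $R$ has distribution

$$P(R=r)=\sum_{X\in\mathcal F}\pi_X\prod_{j=1}^J\theta_{j,X}^{r_j}(1-\theta_{j,X})^{1-r_j},\qquad
\theta_{j,X}=\begin{cases}\theta_j^-,&j\in X,\\ \theta_j^+,&j\notin X,\end{cases}\tag{2.1}$$

where $0<\theta_j^-<\theta_j^+<1$, $\pi_X>0$ and $\sum_X\pi_X=1$.

The design enters (2.1) only through $\mathcal F$. The nonempty states that are not unions of smaller states are the columns of the densified $Q$-matrix with the fewest attributes. Their reverse inclusion order is the largest hierarchy consistent with that matrix. If the design is complete (Condition A of Gu and Xu, 2019), this recovers the true $K$, hierarchy and densified $Q$-matrix up to labels, and states correspond one-to-one to attribute patterns.

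A parameter is **generic** if its free coordinates are algebraically independent over $\mathbb Q$. Almost every parameter is generic. We write $\dim\mathcal F$ for the dimension of the set of distributions (2.1), which is the rank of the Jacobian at a generic parameter.

**Definition 1.** For $G\subseteq[J]$, let $\mathcal F^G=\{X\setminus U:X\in\mathcal F,\ U\subseteq G\}$. Let $h(G)$ be the number of holes in $\mathcal F^G$ that have at least two elements.

Changing the guessing parameters of the items in $G$ spreads the latent distribution over $\mathcal F^G$. Each hole reached gives one equation for these $|G|$ unknowns. The equation from a hole $\{j\}$ is needed to determine $\theta_j^+$, so it is not counted.

**Example 1.** Let $\mathcal E=\{1\to3,\,2\to3\}$, and let $Q$ have rows $(100),(010),(110),(111),(111)$. Then $\mathcal F=\{\varnothing,45,1345,2345,12345\}$. For $G=12$, the only hole in $\mathcal F^G$ is $345$, so $h(G)=1$.

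## 3. Dimension of an HLAM: Characterizing Local Identifiability

Let $\sigma$ be the number of one-element states. Put $\varepsilon(G)=1$ if, after relabeling the items, the states of size at least two contained in $G$ are exactly

$$13,\quad 24,\quad 123,\quad 124,\quad 134,\quad 234,\quad 1234.\tag{3.1}$$

Otherwise put $\varepsilon(G)=0$.

**Theorem 1.** *For every $Q$-matrix and every attribute hierarchy,*

$$\dim\mathcal F=|\mathcal F|-1+2J-\sigma-\max_{G\subseteq[J]}\big\{|G|-h(G)+\varepsilon(G)\big\}.$$

The model has $|\mathcal F|-1+2J$ free parameters, so the constant rank theorem gives the following.

**Corollary 1.** *The parameters $(\theta^+,\theta^-,\pi)$ are generically locally identifiable if and only if $\sigma=0$ and $h(G)\ge|G|+\varepsilon(G)$ for every $G\subseteq[J]$.*

**Remark 1.** Exchanging right and wrong answers turns (2.1) into the DINO model, or the BLIM on the knowledge space $\mathcal F$. All results therefore transfer to those models. The known obstructions called backward- and forward-gradedness (Spoto et al., 2012) appear here as $\sigma>0$ and $h(\{j\})=0$. Theorem 1 accounts for all obstructions and for the dimension they remove.

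**Example 2.** The design in Example 1 has $h(12)=1<2$, so it is not even locally identifiable. It does satisfy Conditions A, B$^\star$ and C$^\star$ of Gu and Xu (2019, Theorem 2). The sufficiency part of that theorem thus needs a further condition when several ancestor attributes share their additional items.

**Example 3.** Let $J=4$, and let $\mathcal F$ consist of $\varnothing$ and the sets (3.1). There are 15 parameters for 15 free probabilities, and $h(G)\ge|G|$ for all $G$. Nevertheless $\dim\mathcal F=14$, so the term $\varepsilon$ cannot be dropped.

## 4. Observational Equivalence: Unknown $K$, $Q$ and Hierarchy

When $K$ is unrestricted, the saturated structure of all subsets of $[J]$ fits every distribution (2.1). Some form of parsimony is therefore unavoidable.

**Definition 2.** A **rival** of $(\mathcal F,\theta^\pm,\pi)$ is any $(\bar{\mathcal F},\bar\theta^\pm,\bar\pi)$ that gives the same distribution, satisfies $\dim\bar{\mathcal F}\le\dim\mathcal F$, and has no one-element state.

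The last requirement excludes attributes exclusive to a single item, which are confounded with slipping. Otherwise the rival's $K$, $Q$ and hierarchy are arbitrary. On the true design we impose one condition.

**Condition R.** $|F_k|\ge4$ for every attribute $k$.

Since $k\to\ell$ implies $F_k\supseteq F_\ell$, this needs checking only for attributes that are prerequisites for nothing.

Following Gu and Xu (2020), call $j$ a **basis item** if $[J]-j$ is a state, so that a subject can be capable of item $j$ alone. A rival is a **trivial extension** if, for some set $G$ of non-basis items,

$$\bar{\mathcal F}=\mathcal F\cup\{[J]-j:j\in G\},$$

and its item parameters equal the true ones except that $\bar\theta_j^-\le\theta_j^-$ for $j\in G$. It relabels some lucky guesses as knowledge of a single item. Taking $G=\varnothing$ gives the true model.

**Theorem 2.** *Suppose Condition R holds and the true parameter is generic.*

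*(a) Every rival has $\bar\theta^+=\theta^+$, and each of $\mathcal F\setminus\bar{\mathcal F}$ and $\bar{\mathcal F}\setminus\mathcal F$ has at most $J$ members.*

*(b) The true model is its own only rival if and only if $h(G)>|G|$ for every nonempty $G$.*

*(c) Every rival is a trivial extension if and only if $h(G)>|G|$ for every $G$ that contains a basis item. In that case, no other DINA-based HLAM with at most $|\mathcal F|$ states gives the same distribution.*

**Remark 2.** The last conclusion includes generic global identifiability of $(\theta^\pm,\pi)$ for a known design. Corollary 1 shows that the weak inequalities $h(G)\ge|G|$ are necessary for it.

The next examples all have $K$, $Q$ and the hierarchy unknown.

**Example 4 (Common ancestor).** Suppose one attribute is a prerequisite for all others, and two items require only that attribute. Then there is no basis item, so part (c) applies to every such $Q$ that satisfies Condition R. In particular, $K+4$ items suffice: one item per attribute, a second item for the ancestor, and three items requiring everything. For a linear hierarchy, Theorem 1 of Gu and Xu (2019) needs $3K$ items, although its conclusion is strict identifiability with $K$ known.

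**Example 5 (No single-attribute items).** Let $J=K\ge6$ and $F_k=\{k,k+1,k+2,k+3\}$ modulo $J$. Deleting item $c$ produces the holes $\{c-1,c+1,c+2\}$ and $\{c-2,c-1,c+1\}$. These $2J$ sets are distinct, so $h(G)\ge2|G|$ and part (b) applies.

**Example 6 (More attributes than items).** Let $J\ge5$, and take one attribute for each set of four items, so that $K=\binom J4$. Every triple not containing $G$ is counted by $h(G)$. Hence $h(G)\ge4$ if $|G|=1$, and $h(G)\ge\binom J3-(J-2)>J$ if $|G|\ge2$. Part (b) applies again.

## 5. Identifiability of the Hierarchy Alone

The prerequisite relations are often of more interest than the item parameters. Write $i\preceq j$ if every state containing item $i$ contains item $j$, so that being capable of $j$ implies being capable of $i$. The next result needs neither Condition R nor a bound on the size of the alternative model.

**Theorem 3.** *Suppose $i\not\preceq j$ in $\mathcal F$, and the sets $X\setminus\{i,j\}$, $X\in\mathcal F$, take at least three values. Consider the parameters whose distribution is also given by some DINA-based HLAM in which $i\preceq j$. They form a set of positive measure if and only if one of the following holds:*

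*(a) the states not containing $j$ are exactly $\varnothing$ and $\{i\}$;*

*(b) the states containing $i$ are exactly $[J]$ and $[J]-j$.*

Now suppose $K$ specified items are known to form an identity submatrix of $Q$, each with a higher success probability under mastery. Their marginal distribution has the form (2.1) under DINA, DINO, main-effect and all-effect HLAMs alike. On these items, $\preceq$ is the hierarchy. Deleting two of them leaves at least $K-1$ distinct states, so Theorem 3 applies when $K\ge4$. Cases (a) and (b) then become the two exceptions below.

**Corollary 2.** *In this setting let $K\ge4$. Suppose that no attribute has exactly $K-2$ prerequisites, and that no attribute is a prerequisite for exactly $K-2$ others. Then, for almost all parameters, every hierarchy that fits the distribution is contained in $\mathcal E$. Thus $\mathcal E$ is identified as the largest hierarchy that fits. If $Q=I_K$, the condition is also necessary.*

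**Example 7.** Consider the four six-attribute hierarchies of Leighton et al. (2004) with $Q=I_6$. None has identifiable item parameters, since $\sigma>0$. Still, the divergent and unstructured hierarchies satisfy Corollary 2. For the linear and convergent hierarchies, the only false relations that can be fitted on a set of positive measure are $2\to1$ and $6\to5$.

## 6. Discussion

Theorem 1 gives the correct degrees of freedom of any DINA-based HLAM, including a nonidentifiable one. Theorem 2 replaces completeness and a known $K$ by a count that can be made on any estimated design. Theorem 3 shows that prerequisites need far fewer items than item parameters do.

These results are generic, and they can fail at special proportions such as those of independent attributes. We have not removed Condition R from Theorem 2. If alternatives are limited by their number of states instead of their dimension, the boundary case $h(G)=|G|$ with a basis item in $G$ remains undecided. For main-effect and all-effect models, only Corollary 2 is established.

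## References

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.

Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika* 88.

Gu, Y. and Xu, G. (2019). Identifiability of hierarchical latent attribute models. arXiv:1906.07869, revised version.

Gu, Y. and Xu, G. (2020). Partial identifiability of restricted latent class models. *Ann. Statist.* 48.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statist. Sinica* 31.

Heller, J. (2017). Identifiability in probabilistic knowledge structures. *J. Math. Psych.* 77.

Heller, J., Stefanutti, L., Anselmi, P. and Robusto, E. (2015). On the link between cognitive diagnostic models and knowledge space theory. *Psychometrika* 80.

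Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Appl. Psychol. Meas.* 25.

Leighton, J. P., Gierl, M. J. and Hunka, S. M. (2004). The attribute hierarchy method for cognitive assessment. *J. Educ. Meas.* 41.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Ma, C., Ouyang, J. and Xu, G. (2023). Learning latent and hierarchical structures in cognitive diagnosis models. *Psychometrika* 88.

Spoto, A., Stefanutti, L. and Vidotto, G. (2012). On the unidentifiability of a certain class of skill multi map based probabilistic knowledge structures. *J. Math. Psych.* 56.

Stefanutti, L., Heller, J., Anselmi, P. and Robusto, E. (2012). Assessing the local identifiability of probabilistic knowledge structures. *Behav. Res. Methods* 44.

Templin, J. and Bradshaw, L. (2014). Hierarchical diagnostic classification models. *Psychometrika* 79.

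Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Ann. Statist.* 45.

---

# Supplement

## S1. Preparations

We drop the constraint $\sum\pi_X=1$, which raises every dimension by one. After multiplying a generic $\pi$ by a suitable positive constant, all weights and item parameters are algebraically independent. Weights and coefficients indexed by holes are zero.

**Lemma 1.** *Let $a=(a_X)$ be finitely many algebraically independent real numbers.*

*(a) If $a$ satisfies $\rho$ independent homogeneous linear equations over a subfield of $\mathbb R$ of transcendence degree $e$, then $\rho\le e$.*

*(b) For each $X$ there is a derivation $D_X$ of $\mathbb R$ with $D_Xa_X=1$ and $D_Xa_{X'}=0$ for $X'\ne X$.*

*Proof.* If $a$ has $m$ coordinates, adjoining them to the subfield gives transcendence degree at least $m$ and at most $e+m-\rho$. This proves (a). Part (b) holds because derivations extend along field extensions in characteristic zero. ∎

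In a union-closed family, every nonempty hole $Y$ has an **uncovered element** $i$, meaning one that lies in no state contained in $Y$. Otherwise $Y$ would be a union of states. The interval $[\{i\},Y]$ then consists of holes.

Put $\delta_j=\theta_j^+-\theta_j^-$ and $z^X=\prod_{j\in X}z_j$. The map

$$\mu\longmapsto\int\prod_j\big\{1+(z_j-1/\delta_j)(\theta_j^+-r_j)\big\}\,d\mu(r)\tag{S1}$$

is a linear isomorphism from signed measures on $\{0,1\}^J$ to multilinear polynomials. It sends (2.1) to

$$f(z)=\sum_{X\in\mathcal F}a_Xz^X,\qquad a_X=\pi_X\prod_{j\in X}\delta_j.$$

At a generic parameter, the $a_X$ are positive and algebraically independent.

Hold the map (S1) fixed and differentiate the model. The derivatives in $\pi$ span $L=\operatorname{span}\{z^X:X\in\mathcal F\}$. The derivatives in $\theta_j^-$ and $\theta_j^+$ are nonzero multiples of $(z_j-1/\delta_j)\partial_jf$ and $(z_j-1/\delta_j)f|_{z_j=0}$. Hence the image of the differential is

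$$T=L+\operatorname{span}\{\partial_jf,\ z_j\cdot(f|_{z_j=0}):j\in[J]\}.\tag{S2}$$

Define a matrix $M$ with a row for each hole $Y$ and columns $j^-,j^+$. Its entry in column $j^-$ is $a_{Y+j}$ if $j\notin Y$, and its entry in column $j^+$ is $a_{Y-j}$ if $j\in Y$. All other entries are zero. For the normalized model,

$$\dim\mathcal F=|\mathcal F|-1+2J-\dim\ker M.$$

## S2. Proof of Theorem 1

Call a hole *large* if it has at least two elements.

**Step 1. For every $G$, $\dim\ker M\ge\sigma+|G|-h(G)+\varepsilon(G)$.**

Let $s$ be the number of one-element holes in $\mathcal F^G$. Take the columns $j^-$ with $j\in G$ and the columns $j^+$ with $\{j\}\in\mathcal F^G$. There are $|G|+\sigma+s$ of them. Since $\mathcal F^G$ is union-closed, they vanish outside the $h(G)+s$ rows indexed by holes in $\mathcal F^G$. It remains to find a dependency among these rows when $\varepsilon(G)=1$.

Use the labels of (3.1), and let a prime exchange $1\leftrightarrow3$ and $2\leftrightarrow4$. Consider the rows $ik$ with $i\in\{1,3\}$ and $k\in\{2,4\}$. Row $ik$ has the entry $a_i$ in column $k^+$. If $a_i\ne0$, then $\{k\}$ is a hole, and we clear this entry by subtracting $a_i/a_\varnothing$ times row $\{k\}$. Treat column $i^+$ likewise. The resulting row has two nonzero entries:

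$$b_i=a_{ikk'}-a_ia_{kk'}/a_\varnothing\ \text{ in column }(k')^-,\qquad b_k=a_{kii'}-a_ka_{ii'}/a_\varnothing\ \text{ in column }(i')^-.$$

After division by $b_ib_k$, the row is $e_{i'}/b_i+e_{k'}/b_k$, where $e_c$ denotes a unit vector. The alternating sum of these four rows is zero.

**Step 2. Eliminating the slipping parameters.**

Let $M'$ be the submatrix with the large holes as rows and the columns $j^-$. The number $a_\varnothing$ occurs in $M$ only at the $J-\sigma$ positions $(\{j\},j^+)$. Border a nonzero minor of $M'$ with these rows and columns. The coefficient of $a_\varnothing^{J-\sigma}$ in the new determinant is the old minor, up to sign. Hence

$$\dim\ker M\le\sigma+\dim\ker M'.$$

Choose $u\in\ker M'$ with the largest possible support $G$, and let $M_G$ consist of the columns of $M'$ indexed by $G$. Then $\dim\ker M'=|G|-\operatorname{rank}M_G$. It suffices to prove

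$$\operatorname{rank}M_G\ge h(G)-\varepsilon(G).\tag{S3}$$

We may assume $G\ne\varnothing$.

**Step 3. An inclusion matrix.**

Let $N$ have the large holes as rows and the states as columns. Its entry at $(Y,Y+c)$ is $u_c$ for $c\in G\setminus Y$, and its other entries are zero. Then $Na=M_Gu=0$, and $N$ and $M_G$ have the same nonzero rows. Rescaling rows and columns by monomials in $u$ turns $N$ into a $0/1$ matrix. We need three facts.

(i) *If $\lambda M_G=0$, then $\lambda N=0$.* Apply $D_X$ to $M_Gu=0$ and multiply by $\lambda$. This gives $\lambda(D_XM_G)u=0$, which is $(\lambda N)_X=0$.

(ii) *Nonzero rows of $N$ that involve only the $u_c$ with $c\in A$ have rank at most $|A|-1$.* Divide them by one such $u_c$ and apply Lemma 1(a). In particular, every nonzero row has at least two nonzero entries.

(iii) *Let $B\subseteq G\setminus Z$, and let $Z+c$ be a large hole for each $c\in B$. Suppose every state $Z+c+c'$ with $c\in B$ and $c'\in G$ has $c'\in B$. Then the rows $Z+c$, $c\in B$, are zero.* To see this, let $\lambda$ put weight $u_c$ on row $Z+c$. The entry $(\lambda M_G)_{c'}$ is zero if $c'\notin B$, and it equals $(M_Gu)_{Z+c'}=0$ if $c'\in B$. So $\lambda N=0$ by (i). A state $Z+c+c'$ would give $\lambda N$ the entry $2u_cu_{c'}\ne0$.

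Fact (iii) has two consequences. First, *every large hole in $\mathcal F^G$ has a nonzero row*. Indeed, if a large hole $Z$ has a zero row, then (iii) with $B=G\setminus Z$ shows that each $Z+c$ is a large hole with a zero row. By induction, $[Z,Z\cup G]$ contains no state, so $Z\notin\mathcal F^G$.

Second, *for fixed $Z$, the nonzero rows $Z+c$ of $N$ with $c\in G\setminus Z$ are independent*, because a minimal dependent set of them would satisfy the hypothesis of (iii).

**Step 4. Counting around a dependency.**

Let $\mathcal Y$ be a minimal dependent set of $m$ nonzero rows of $N$. By minimality, its members are connected through shared columns. They therefore have equal size and agree outside $G$. Put $Z=\bigcap\mathcal Y$, fix $Y\in\mathcal Y$, and let $k=|Y\setminus Z|$. Step 3 gives $k\ge2$.

Let $A=\{c\in G:Y+c\in\mathcal F\}$, so $|A|\ge2$. For each $c\in A$, the state $Y+c$ contains another member $Y_c$ of $\mathcal Y$, and these members are distinct. We claim that

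$$m\ge|A|+2.\tag{S4}$$

Otherwise the dependency in the $0/1$ matrix has weight $1$ on $Y$ and $-1$ on every $Y_c$. Row $Y_c$ has a nonzero entry in a second column, which does not contain $Y$. The weighted sum in that column is negative, a contradiction.

Write the union of all states in $[Z,Z\cup G]$ as $Z\sqcup I$, and let $n=|I|$. The large holes in $[Z,Z\cup I]$ have nonzero rows, of total rank at most $n-1$ by (ii). Rows of different sizes have disjoint supports, so the ranks of the following three groups add.

- The $n-k-|A|$ holes $Y+c$ with $c\in I\setminus(Y\cup A)$ are independent by Step 3.
- The rows of $\mathcal Y$ have rank $m-1$.
- Let $i$ be an uncovered element of $Y$. The large holes in $[Z\cup\{i\},Y]$ other than $Y$ have disjoint supports, since their columns are obtained by adding an element outside $Y$. There are at least $2^{k-1}-1$ of them if $Z\ne\varnothing$, and $2^{k-1}-2$ if $Z=\varnothing$.

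It follows that

$$(m-|A|-2)+(2^{k-1}-k)+1\le\mathbf 1\{Z=\varnothing\}.$$

Together with (S4), this forces $Z=\varnothing$, $k=2$ and $m=|A|+2$, for every choice of $Y\in\mathcal Y$.

**Step 5. The exceptional configuration.**

Thus $\mathcal Y$ is a graph with $m\ge4$ edges and no vertex common to all of them. It therefore has two disjoint edges, say $12$ and $34$. Each edge $Y$ meets the $m-2$ edges $Y_c$, so every further edge meets both $12$ and $34$.

The vertex set is therefore $1234$. Each $c\in A$ is a vertex, so $|A|=2$ and $m=4$. Every triple in $1234$ is then a state containing at least two edges. Hence $\mathcal Y$ is a four-cycle, which we label $12,23,34,14$.

For $c\in I\setminus1234$, the sets $12c$ and $23c$ are holes. These $2(n-4)$ rows are independent, since by Step 4 minimal dependencies consist of pairs. So $3+2(n-4)\le n-1$, which gives $I=1234$.

In the $0/1$ matrix, the vector with entries $1$ at $123,134$ and $-1$ at $124,234$ is orthogonal to the four rows of the cycle. It would not be orthogonal to a row $13$ or $24$, so such a row would raise the rank to $4>n-1$. Hence $13$ and $24$ are states, and $\varepsilon(G)=1$.

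The $h(G)$ nonzero rows of $N$ are therefore independent if $\varepsilon(G)=0$, and have at most one dependency up to scale otherwise. By (i), the same holds for $M_G$. This proves (S3) and the theorem. ∎

## S3. Two Lemmas on Shifted Polynomials

**Lemma 2.** *Let $f$ and $\bar f$ be multilinear with $\bar f(z)=f(z+t)$, and let the nonzero coefficients $\bar a_X$ of $\bar f$ be algebraically independent. Let $L$ be the span of the monomials of $f$, and let $L'=\operatorname{span}\{(z-t)^X:\bar a_X\ne0\}$. Then*

$$L+L'=L+\operatorname{span}\{\partial_cf:t_c\ne0\}.$$

*Proof.* We have $f=\sum\bar a_X(z-t)^X$. Thus $z_c\partial_cf\in L$ and $(z_c-t_c)\partial_cf\in L'$, which gives $\supseteq$. For the other inclusion, apply to the coefficients the derivation $D_X$ associated with $\bar a$. This gives $D_Xf=(z-t)^X-\sum_cD_X(t_c)\,\partial_cf$, and $D_Xf\in L$. ∎

A **shifted pair** on a set $I$ of size $n$ consists of multilinear polynomials $f=\sum a_Xz^X$ and $\bar f=\sum\bar a_Xz^X$ in $(z_c)_{c\in I}$ with the following properties:

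- $\bar f(z)=f(z+t)$, and every $t_c$ is nonzero;
- each polynomial has a union-closed support that contains $I$;
- the nonzero coefficients of each polynomial are positive and algebraically independent.

The definition is symmetric in $f$ and $\bar f$, with $t$ replaced by $-t$. States and holes now refer to the support of $f$, and *rival* states and holes to that of $\bar f$. The empty set may be a hole. Since

$$\bar a_{I-c}=a_{I-c}+t_ca_I,\tag{S5}$$

a hole $I-c$ forces $t_c>0$, and a rival hole $I-c$ forces $t_c<0$.

The *row* of a hole $Y$ has entry $a_{Y+c}$ for $c\notin Y$ and zero for $c\in Y$. Let $r$ be the rank of these rows. A **stress** is a linear dependency among them. We write it as $\lambda=\sum\lambda_Yx^Y$ in commuting variables with $x_c^2=0$, and regard it as the functional $z^Y\mapsto\lambda_Y$. For any such expression, put

$$\bar\lambda=\lambda\prod_{c\in I}(1-t_cx_c).$$

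Then $\bar\lambda_Y=\lambda((z-t)^Y)$, so $\bar\lambda(\bar f)=\lambda(f)$. By Lemma 2, $\lambda$ is a stress exactly when $\lambda$ is supported on holes and $\bar\lambda$ is supported on rival holes. By symmetry, this holds exactly when $\bar\lambda$ is a stress of $\bar f$.

**Lemma 3.** *If a shifted pair has a nonzero stress, there are sets $A,\bar A\subseteq I$ such that:*

*(i) the rival rows span a space containing $e_c$ for every $c\in\bar A$;*

*(ii) $\bar A$ contains more indices with $t_c<0$ than $A$ does;*

*(iii) at most $r-|A|$ holes can be obtained from states by deleting elements of $I\setminus A$.*

*Proof.* Put $\beta_E=\prod_{c\in E}(1+t_cx_c)$.

**Case 1. For $f$ or for $\bar f$, some interval consisting of holes supports a nonzero stress.**

Suppose that this interval is $[Z,Y]$ and belongs to $f$. Expand the stress in the basis $x^U\beta_{Y\setminus U}$, $U\in[Z,Y]$. The bar operation sends these to the polynomials $x^U\prod_{c\notin Y}(1-t_cx_c)$, which have disjoint supports. We obtain a partition $I=U\sqcup E\sqcup\bar E$ such that

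$$[U,U\cup E]\text{ consists of holes, and }[U,U\cup\bar E]\text{ consists of rival holes.}$$

This conclusion is symmetric, so it also holds if the interval belongs to $\bar f$. Both $E$ and $\bar E$ are nonempty, because $I$ is a state of both polynomials.

Choose such a partition with $U$ maximal. For each nonempty $E'\subseteq E$, the functional $x^{U\cup E'}\beta_{E\setminus E'}$ vanishes on $f$. Hence

$$\sum_{W\subseteq\bar E}(-t)^W\,\bar a_{U\cup E'\cup W}=0.$$

By maximality of $U$, each of these equations involves a rival state. They involve disjoint sets of coefficients, so Lemma 1(a) gives $2^{|E|}-1\le|\bar E|$. Symmetrically, $2^{|\bar E|}-1\le|E|$. Thus both sets are singletons, say $E=\{2\}$ and $\bar E=\{3\}$. In particular $I-3$ is a hole and $I-2$ is a rival hole. By (S5), $I-2$ is a state.

Next we show $n\le3$. Let $i$ be an uncovered element of $I-3$. Then $\partial_if=z_3g(z)$ and $\partial_i\bar f=(z_3+t_3)g(z+t)$, where $g$ involves all the other $n-2$ variables. Two monomials in $g(z+t)$ would give a vanishing $2\times2$ determinant of nonzero coefficients of $\bar f$. So $g(z+t)$ is a single monomial, and $g$ is a multiple of $\prod_{c\ne i,3}(z_c-t_c)$. If $n\ge4$, this gives such a determinant for $f$, which is impossible.

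Take $A=\{c:I-c\text{ is a hole}\}$ and $\bar A=\{2\}$. The rival row $I-2$ gives (i), and (S5) gives (ii).

If $n=2$, the states are $3$ and $23$. Then $A=\{3\}$, $r=1$, and deleting $2$ produces no hole, so (iii) holds.

If $n=3$, write $U=\{1\}$. Then $1$ and $12$ are holes, $13$ is a state, and $A$ is $\{3\}$ or $\{1,3\}$. The only holes that can be obtained in (iii) are $\varnothing$, when $2$ is a state, and $3$, when $A=\{3\}$. The relevant rows are

$$12:(0,0,a_{123}),\qquad \varnothing:(0,a_2,*),\qquad 3:(a_{13},*,0),\qquad 23:(a_{123},0,0).$$

In either case, the rows of the obtainable holes together with the rows $I-c$, $c\in A$, are independent. This proves (iii).

**Case 2. No such interval exists for either polynomial.**

Let $Y$ be a hole or rival hole of size $k\ge1$, with uncovered element $i$. The rows of $[\{i\},Y]$ are independent and vanish in the columns of $Y$. Hence

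$$k\le2^{k-1}\le n-k.\tag{S6}$$

Write a nonzero stress as $\lambda=\sum_Ew_E\beta_E$, so that $\bar\lambda=\sum_Ew_E\prod_{c\notin E}(1-t_cx_c)$. A maximal $E$ with $w_E\ne0$ is a hole, and the complement of a minimal one is a rival hole. By (S6), all such $E$ have size $n/2$, and $n\in\{2,4\}$.

At least two sets $E$ occur, since otherwise $\lambda$ is supported on an interval of holes. For $n=2$ this contradicts (S5). So $n=4$, and the sets $E$ form a graph with $m\ge2$ edges. These edges are exactly the two-element sets in the support of $\lambda$. The graph of $\bar\lambda$ consists of their complements.

Choose $\lambda$ with an inclusion-minimal graph. The graph of $\bar\lambda$ is then minimal too. Let $s$ be the number of one-element holes. Their rows and the rows of the $m$ edges have only one dependency up to scale. As there are four columns,

$$m+s\le5.$$

The one-element holes meet every edge, by union-closure. They include every vertex $c$ of degree one, since then $\lambda_{\{c\}}\ne0$. This excludes $m\ge4$, a three-edge star, a three-edge path, and two disjoint edges. A triangle is excluded because the graph of $\bar\lambda$ would be a star.

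The graph is therefore a two-edge path, say with edges $12$ and $13$. If $w_{12}+w_{13}\ne0$, then $[\varnothing,12]$ consists of four holes whose rows use two columns, contrary to the assumption of this case. Hence, up to scale,

$$\lambda=(1+t_1x_1)(t_2x_2-t_3x_3),\qquad\bar\lambda=(1-t_4x_4)(t_2x_2-t_3x_3).$$

Column $3$ of these dependencies gives $a_{23}+t_1a_{123}=0$ and $\bar a_{23}-t_4\bar a_{234}=0$. All triples are states by (S6), so $t_1<0<t_4$. Thus the center of any minimal path has negative $t$.

We claim that there is no second minimal path. Its ends cannot be $2,3$, since its center would be $4$. They cannot be $1,4$, since $s\le3$. The situation is symmetric under $2\leftrightarrow3$, and under exchanging $f,\bar f$ together with $1\leftrightarrow4$. So we may assume that the ends are $1,2$, and the center is then $3$. Now $1,2,12,13,23$ are holes, so rows $1$ and $2$ are both multiples of $e_4$. They give a nonzero stress with no edge, which is impossible.

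Stresses with minimal graphs span all stresses, so the stress space is one-dimensional and there are $r+1$ holes. Take $A=\{2,3,4\}$ and $\bar A=\{1,2,3\}$. The rival rows $2,3,24,34$ have rank three and vanish in column $4$, which gives (i). The signs of $t_1$ and $t_4$ give (ii). None of the holes $2,3,12,13$ arises by deleting $1$ from a state, so at most $r-3$ holes do. This gives (iii). ∎

## S4. Proof of Theorem 2

**Step 1. We may assume that the rival is generic.**

Let $V$ and $\bar V$ be the Zariski closures of the two unnormalized models. They are irreducible and defined over $\mathbb Q$. The true measure $P$ is a generic point of $V$ and lies in $\bar V$, so $V\subseteq\bar V$. The dimension bound gives $V=\bar V$.

By generic smoothness in characteristic zero, $P$ is a smooth point of $V$ and a regular value of both parametrizations onto $V$. The two differentials therefore have the same image, which is the space $T$ of (S2).

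Near the rival parameter, its real fiber over $P$ is a manifold, and is a graph over some of the coordinates. Choosing those coordinates algebraically independent over $\mathbb Q(P)$ gives generic rivals with the same structure, arbitrarily close to the given one. Every conclusion to be proved about rivals is preserved under such limits.

**Step 2. The slipping parameters agree.**

The mean of $R_j$ lies strictly between the two item parameters in both models. Hence

$$\bar\theta_j^+>\theta_j^-,\qquad\bar\theta_j^-<\theta_j^+.\tag{S7}$$

Put $G=\{c:\bar\theta_c^-\ne\theta_c^-\}$, and suppose $\bar\theta_j^+\ne\theta_j^+$. Since $\{j\}\notin\bar{\mathcal F}$,

$$\int(\bar\theta_j^+-r_j)\prod_{i\ne j}(r_i-\bar\theta_i^-)\,dP=0.$$

In the true model, the state $\varnothing$ makes a nonzero contribution to this integral. So some nonempty state $X$ does too, and necessarily $X\subseteq G+j$. Choose $l\in X-j$.

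Under (S1), each mixture component of the rival becomes

$$v=\prod_i\big\{(b_i-\theta_i^-)/\delta_i+(\theta_i^+-b_i)z_i\big\},\qquad b_i\in\{\bar\theta_i^-,\bar\theta_i^+\},$$

and it lies in $T$. Some such $v$ has a nonzero coefficient at $z^X$, because $f$ does. By (S7), $b_j\ne\theta_j^+$, and $b_i\ne\theta_i^-$ for all $i\in G$. Hence $v$ also has a nonzero coefficient at $z_jz_l$. But by Condition R and (S2), no element of $T$ has a monomial of degree two. This contradiction proves $\bar\theta^+=\theta^+$.

**Step 3. Part (a).**

Let $\bar f$ be the polynomial of the rival under its own map (S1). Since $\bar\theta^+=\theta^+$,

$$\bar f(z)=f(z+t),\qquad t_c=1/\delta_c-1/\bar\delta_c.\tag{S8}$$

The support of $t$ is $G$, and $t_c>0$ means $\bar\theta_c^-<\theta_c^-$. Each $Y\in\mathcal F\setminus\bar{\mathcal F}$ gives an equation $\sum_{X\supseteq Y}a_Xt^{X\setminus Y}=0$. These equations are triangular and hence independent, so there are at most $|G|$ of them by Lemma 1(a). Exchanging the two models completes part (a).

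**Step 4. Splitting into shifted pairs.**

Expand $f$ and $\bar f$ in the variables outside $G$. For each $Z\subseteq[J]\setminus G$, the coefficients of $z^Z$ are either both zero or form a shifted pair on some $I_Z\subseteq G$. Let $r_Z$ be the rank of that pair.

The space $L+L'$ is a direct sum over $Z$. Applying Lemma 2 to the whole polynomial and to each pair shows that the rows of all pairs together, viewed in $\mathbb R^G$, have rank $\sum_Zr_Z$. So the row spaces of different pairs are independent, and $\sum_Zr_Z\le|G|$. The same holds for the rival.

For a pair with a nonzero stress, take $A_Z,\bar A_Z$ from Lemma 3. For any other pair, put $A_Z=\bar A_Z=\varnothing$; such a pair has exactly $r_Z$ holes. Let $G'=G\setminus\bigcup_ZA_Z$. Lemma 3(iii) gives

$$h(G')\le|\mathcal F^{G'}\setminus\mathcal F|\le\sum_Z(r_Z-|A_Z|)\le|G'|.\tag{S9}$$

Let $\nu(B)$ count the indices in $B$ with $t_c<0$. The sets $\bar A_Z$ are disjoint, by Lemma 3(i) and the independence of the rival row spaces. Therefore

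$$\nu(G')\ge\nu(G)-\sum_Z\nu(A_Z)\ge\sum_Z\{\nu(\bar A_Z)-\nu(A_Z)\}.$$

By Lemma 3(ii), either no pair has a nonzero stress and $G'=G$, or $G'$ contains an index with $t_c<0$.

**Step 5. Sufficiency in (b) and (c).**

Formula (S5) holds with $I=[J]$, so $t_c<0$ implies that $c$ is a basis item. Under the condition in (c), (S9) shows that $G'$ contains no basis item. Hence $G'=G$ and $t_c>0$ for all $c\in G$.

There is then no cancellation in (S8), so $\bar{\mathcal F}=\mathcal F^G$. By (S9), the $|G|$ holes $[J]-c$, $c\in G$, are all of $\mathcal F^G\setminus\mathcal F$. The rival is thus a trivial extension. Under the condition in (b), (S9) further gives $G=\varnothing$, so $\bar f=f$ and the models coincide.

For the last statement of (c), note that a set $G$ of non-basis items has $h(G)\ge|G|$, because of the holes $[J]-c$. Condition R gives $\sigma=0$ and $\varepsilon=0$. So Theorem 1 gives $\dim\mathcal F=|\mathcal F|-1+2J$. Any HLAM that gives $P$ has at least this dimension, by the first paragraph of Step 1. If it has at most $|\mathcal F|$ states, Theorem 1 shows that it has exactly this dimension and no one-element state. It is therefore a rival, hence a trivial extension, and its number of states forces $G=\varnothing$.

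**Step 6. Necessity in (b) and (c).**

Let $G\ne\varnothing$ satisfy $h(G)\le|G|$. If the model is not generically locally identifiable, there are other parameters on $\mathcal F$ itself with the same distribution. They are rivals and are not trivial extensions.

Otherwise the columns $j^-$, $j\in G$, of $M$ are independent. So at least $|G|$ holes have the form $X-j$ with $X\in\mathcal F$ and $j\in G$. Each has size at least three, and together they exhaust the count $h(G)$. Thus $\mathcal F^G$ contains no two-element set, and by Condition R no one-element set either. It follows that $|\mathcal F^G|=|\mathcal F|+|G|$.

Since $(\mathcal F^G)^G=\mathcal F^G$, Theorem 1 gives

$$\dim\mathcal F^G\le|\mathcal F^G|-1+2J-|G|=\dim\mathcal F.$$

Lower $\theta_c^-$ slightly for each $c\in G$. Then (S8) defines positive weights exactly on $\mathcal F^G$, which gives a rival different from the true model. It is not a trivial extension if $G$ contains a basis item. ∎

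## S5. Proof of Theorem 3 and Corollary 2

Suppose that a model with $i\preceq j$ gives $P$. Then $(\bar\theta_i^+-r_i)(r_j-\bar\theta_j^-)\varphi$ integrates to zero for every function $\varphi$ of the other responses. For $Z\subseteq[J]\setminus\{i,j\}$, take

$$\varphi=\prod_{l\in Z}(\theta_l^+-r_l)\prod_{l\notin Z+i+j}(r_l-\theta_l^-).$$

These functions form a basis. Using (S7), the condition is equivalent to

$$\pi_{Z+i}+s\,\pi_Z+g\,\pi_{Z+i+j}+sg\,\pi_{Z+j}=0\quad\text{for all }Z,\tag{S10}$$

where

$$s=\frac{\bar\theta_i^+-\theta_i^+}{\bar\theta_i^+-\theta_i^-},\qquad g=\frac{\theta_j^--\bar\theta_j^-}{\theta_j^+-\bar\theta_j^-}.$$

Different equations involve disjoint sets of weights. Let $\pi$ be generic and apply Lemma 1(a).

- If $s=g=0$, then $i\preceq j$ in $\mathcal F$, contrary to assumption.
- If $sg\ne0$, there are at least three nontrivial equations over $\mathbb Q(s,g)$, which is impossible.
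- If $s\ne0=g$, at most one equation is nontrivial. It is the one for $Z=\varnothing$, which gives (a).
- If $g\ne0=s$, the only nontrivial equation is the one for $Z=[J]\setminus\{i,j\}$, which gives (b).

Conversely, suppose that (a) or (b) holds. Exactly one state $X_0$ violates $i\preceq j$. Start from a boundary parameter with $\pi_{X_0}=0$ and all other weights positive. Slightly raise every $\theta_l^+$ except $\theta_i^+$, and slightly lower every $\theta_l^-$ except $\theta_j^-$. The same distribution then has positive weights exactly on the union-closed family

$$\bar{\mathcal F}=\{X:i\notin X\text{ or }j\in X\}.$$

Indeed, $\varnothing$ spreads over all sets missing $i$, the state $[J]$ spreads over all sets containing $j$, and no state of positive weight spreads outside $\bar{\mathcal F}$.

For any nearby parameter with $\pi_{X_0}>0$, solve (S10) by taking $s=-\pi_{\{i\}}/\pi_\varnothing$ and $g=0$ in case (a), or $s=0$ and $g=-\pi_{[J]-j}/\pi_{[J]}$ in case (b). The weights outside $\bar{\mathcal F}$ then vanish, and those on $\bar{\mathcal F}$ remain positive by continuity. The false relation can thus be fitted on a nonempty open set. This proves Theorem 3.

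For Corollary 2, apply the theorem to the $K$ specified items, identified with their attributes. Case (a) says that the prerequisites of $j$ are exactly the $K-2$ attributes other than $i$ and $j$. Case (b) says that $i$ is a prerequisite for exactly those attributes. When $Q=I_K$, the structure $\bar{\mathcal F}$ above is that of the same $Q$ with the single relation $i\to j$, which proves necessity. ∎
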